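\documentclass{amsart}

\usepackage{amssymb}

\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cal{\mathcal}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand\croc[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\left\{#1\right\}}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Downgrading: Stability and Rate of Convergence]{Allocation with Downgrading: a Criterion for Stability at All Loads and a Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A link with capacity of order $N$ receives several classes of Poisson traffic with exponential holding times. Above an occupancy threshold, each new request is downgraded to the class with the lowest bit rate. The threshold lies strictly between the load of the fully downgraded traffic and that of the original traffic. Fricker, Guillemin, Robert and Thompson found the limiting equilibrium law of the occupancy around the threshold under two assumptions: the lowest class has the longest mean holding time, and the reserve $K$ of capacity above the threshold is of order $N$. We replace the first one by an explicit condition on the bit rates and service rates, which is necessary and sufficient for their conclusion to hold for all arrival rates, thresholds and capacities in their regime. When it fails, there are parameters in that regime for which a positive fraction of the requests is rejected in the limit. When it holds, $K$ only has to tend to infinity. The total variation distance to the limiting law, computed at the actual threshold, is then $O(1/N{+}z^{-K})$ for an explicit $z{>}1$, and this order cannot be improved in general. If moreover $K{=}o(\sqrt{N})$, the rejection probability is equivalent to an explicit multiple of $z^{-K}$.
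\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
A congested video server does not have to turn customers away: it can send them a version of the file with a lower bit rate. The quality of a transmission may also affect its duration, in either direction. A slow download lasts longer, whereas a viewer who gets a poor picture may leave early. This paper determines which combinations of bit rates and durations allow such a server to avoid rejections at every load that downgrading can absorb, and how much capacity has to be set aside for this purpose.

\subsection*{Downgrading Policy}
The model is that of Fricker et al.~\cite{FGRT}. Requests of class $j\in\{1,\ldots,J\}$ form a Poisson process. Each asks for $A_j$ units of bandwidth, with $1=A_1<\cdots<A_J$, during an exponential time of rate $\mu_j$. The link has a capacity $C$ and a threshold $C_0<C$. A new request is
\begin{itemize}
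\item served as it asks if fewer than $C_0$ units are busy;
\item turned into a class $1$ job, with bandwidth $1$ and service rate $\mu_1$, if at least $C_0$ units are busy and the link is not full;
\item lost if the link is full.
\end{itemize}
We call $K=C-C_0$ the \emph{reserve}.

\subsection*{A Scaling Approach}
The arrival rates are $\lambda_jN$, and $C_0\sim c_0N$, $C\sim cN$, with $N$ large. Put $\rho_j=\lambda_j/\mu_j$ and $\Lambda=\lambda_1+\cdots+\lambda_J$, and let $m^N$ be the occupancy at equilibrium minus $C_0$. Theorem~2 of Fricker et al.~\cite{FGRT} states that, if
\begin{equation}\label{regime}
\Lambda/\mu_1<c_0<c<\croc{A,\rho}
\end{equation}
and if $\mu_1\leq\mu_j$ for all $j$, then $m^N$ converges in distribution to the invariant law $\pi$ of a random walk on $\Z$. In particular, the rejection probability vanishes. This is the strongest result that we know for this model.

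\emph{Main results.} The hypothesis on the service rates is replaced here by
\begin{equation}\tag{$S$}\label{S}
\theta_i\leq\theta_k\quad\text{whenever }\mu_i<\mu_1\text{ and }\mu_k>A_k\mu_1,
\quad\text{where }\theta_j=\frac{A_j\mu_1(\mu_1-\mu_j)}{\mu_j(A_j\mu_1-\mu_j)}.
\end{equation}
This condition is automatic under the hypothesis of~\cite{FGRT}. It is also automatic when $J=2$, and when downgrading never increases the mean volume of a job.
\begin{enumerate}
\item The convergence of $m^N$ to $\pi$ holds for all $(\lambda,c_0,c)$ satisfying~\eqref{regime} \emph{if and only if} Condition~\eqref{S} holds. If \eqref{S} fails, the rejection probability stays bounded away from $0$ for some of these parameters. See Theorem~\ref{thiff}.
\item Assume \eqref{S} and $\Lambda/\mu_1<c_0<\croc{A,\rho}$, the case $c=c_0$ being allowed. Then
\[
\tv{{\cal L}(m^N)-\pi_N}=O\left(\frac1N+z_N^{-K}\right),
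\]
where $\pi_N$ is the law $\pi$ computed at the threshold $C_0/N$, and $z_N>1$ is an explicit algebraic number associated with the parameters. Convergence holds exactly when $K\to\infty$, and the order is then exact if $\pi$ has a nonzero mean. See Theorem~\ref{thrate} and Corollary~\ref{corol}.
\item Under the same assumptions, if $K\to\infty$ and $K=o(\sqrt N)$, the rejection probability is equivalent to $\gamma z_N^{-K}$ for an explicit $\gamma>0$. See Theorem~\ref{thrate}.
\end{enumerate}
The last two results are proved under a weaker condition, \eqref{SL} below, which involves the arrival rates. We do not claim that \eqref{SL} is necessary for a given vector $\lambda$.

This scaling goes back to Kelly~\cite{Kelly}, and the associated averaging principle to Hunt and Kurtz~\cite{Hunt}. Threshold models of this type were studied through approximate recursions by Kaufman~\cite{Kaufman}. For controlled loss networks, the passage from the limiting dynamics to the equilibrium is delicate: Bean et al.~\cite{Bean} give a bistable example with a single link. It is known that a slowly growing reservation parameter is enough to enforce priorities, see Section~3.1 of Zachary and Ziedins~\cite{Zachary}. Our results on the reserve are a quantitative counterpart for downgrading.

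In~\cite{FGRT}, the inequalities $\mu_1\leq\mu_j$ confine the stationary fluid limit to the hyperplane where the occupancy is $c_0$, and the dynamics is linear there. Without them, trajectories may leave the hyperplane on both sides and may reach the capacity. We proceed in two steps.
\begin{enumerate}
\item Stability. The policy is viewed as a relay in a feedback loop. A Lyapunov function is built on a state space enlarged by one variable, a moving average of the recent decisions. The construction was suggested by the multipliers of Popov~\cite{Popov} and of Zames and Falb~\cite{ZF}, by the storage functions of Willems~\cite{Willems} and by the equivalent control of Utkin~\cite{Utkin}. No theorem of control theory is needed.
\item Approximation. Generators are compared through a Poisson equation, as in Stein's method, see Braverman and Dai~\cite{BD}. Allmeier and Gast~\cite{AG} obtain in this way an error of order $1/N$ for models with two time scales. They assume smooth rates, a fixed finite state space for the fast component and a globally exponentially stable fluid limit, so their theorem does not cover the present model.
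\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{Model} sets up the model and the conditions on the service rates. Concentration around the fixed point is proved in Section~\ref{SecScal}. Section~\ref{SecInv} gives the rate of convergence and the rejection probability. The necessity of Condition~\eqref{S} is established in Section~\ref{SecUnst}. Section~\ref{App} contains examples and a rule for choosing the reserve.

\section{Model description}\label{Model}
We fix $J\geq2$, integers $1=A_1<\cdots<A_J$, and rates $\mu_j>0$ and $\lambda_j\geq0$.

\subsection{Downgrading policy}
Let $C_0^N$ and $C^N$ be positive integers such that $K^N=C^N-C_0^N\geq A_J-1$, so that a job admitted below the threshold always fits. A state is a vector $L\in\N^J$ with $\croc{A,L}\leq C^N$, where $L_j$ is the number of class $j$ jobs. With $m=\croc{A,L}-C_0^N$ and $e_j$ the $j$th unit vector, the transitions are
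\[
L\longrightarrow
\begin{cases}
L-e_j&\text{at rate }\mu_jL_j,\\
L+e_j&\text{at rate }\lambda_jN,\text{ if }m<0,\\
L+e_1&\text{at rate }\Lambda N,\text{ if }0\leq m<K^N.
\end{cases}
\]
The empty state is accessible from every state, so the invariant distribution is unique. We write $L^N$ for a variable with this distribution and $m^N=\croc{A,L^N}-C_0^N$. Since arrivals are Poisson, a request is rejected with probability $\P(m^N=K^N)$, and a request of class $j\geq2$ obtains its bit rate with probability $\P(m^N<0)$.

\subsection{Scaling Regime}
We assume throughout that $C_0^N/N\to c_0$ and $C^N/N\to c$, with $c_0\leq c<\infty$, and that
\begin{equation}\tag{$R$}\label{R}
\Lambda/\mu_1<c_0<\croc{A,\rho}.
\end{equation}
The quantities
\[
V=\croc{A,\rho}-\Lambda/\mu_1\quad\text{and}\quad\Lambda_A=\sum_{j=2}^J\lambda_j(A_j-1)
\]
are then positive. The following objects come from Fricker et al.~\cite{FGRT}, where $p$ is denoted by $\pi^-$.

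\begin{definition}\label{defQ}
Let $p=(c_0-\Lambda/\mu_1)/V\in(0,1)$, and let $\ell^*$ be given by
\[
\mu_1\ell_1^*=\Lambda-p(\Lambda-\lambda_1),\qquad\ell_j^*=p\rho_j,\quad2\leq j\leq J.
\]
Let ${\cal Q}$ be the generator on $\Z$ with jumps $n\to n-A_j$ at rate $\mu_j\ell_j^*$, $n\to n+A_j$ at rate $\lambda_j$ if $n<0$, and $n\to n+1$ at rate $\Lambda$ if $n\geq0$.
\end{definition}
One has $\croc{A,\ell^*}=c_0$ and $\ell_1^*>0$. The walk is irreducible and its drift at $n$ is $\Lambda_A(\ind{n<0}-p)$. By Foster's criterion, applied to $e^{\delta|n|}$ with $\delta$ small, it is ergodic and its invariant law $\pi$ has an exponential moment. Let $Y$ have law $\pi$. The mean drift vanishes, so $\P(Y<0)=p$. A formula for $\pi$ is given in Proposition~6 of~\cite{FGRT}.

The strictly convex function
\[
\phi(s)=\Lambda(e^s-1)+\sum_{j=1}^J\mu_j\ell_j^*\left(e^{-sA_j}-1\right)
\]
satisfies $\phi(0)=0$ and $\phi'(0)=-p\Lambda_A<0$, and has a unique positive zero $\alpha$. We set
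\[
z=e^{\alpha},\qquad\Gamma=\sum_{j=2}^J\frac{\lambda_j(z^{A_j}-z)}{\Lambda(z-1)},\qquad\gamma=\Gamma\,\E\left(z^Y\ind{Y<0}\right).
\]
Thus $z$ is a root of a polynomial with explicit coefficients, and
\begin{equation}\label{Qz}
{\cal Q}f(n)=\Lambda(z-1)\Gamma z^n\ind{n<0}\quad\text{for }f(n)=z^n.
\end{equation}
A subscript $N$, as in $p_N$, $\ell_N^*$, $\pi_N$, $z_N$, means that $c_0$ is replaced by $C_0^N/N$.

\subsection{Conditions on the Service Rates}
Put
\[
\tau_j=\mu_1/\mu_j,\qquad v_j=A_j\tau_j-1,\qquad u_j=A_j\tau_j(1-\tau_j).
\]
Then $\sum_j\lambda_jv_j=\mu_1V$, and $\theta_j=-u_j/v_j$ when $v_j\neq0$. The condition used in Sections~\ref{SecScal} and~\ref{SecInv} is
\begin{equation}\tag{$S_\lambda$}\label{SL}
\sum_{j=2}^J\lambda_j\min\left(A_j-1,\,v_j+\nu u_j\right)>0\quad\text{for some }\nu>0.
\end{equation}

\begin{lemma}\label{lemS}
Condition~\eqref{S} implies \eqref{SL} for every $\lambda$ such that $V>0$.
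\end{lemma}
\begin{proof}
Consider the inequality $v_j+\nu u_j\geq0$. If $\mu_j<\mu_1$, then $u_j<0<v_j$ and it reads $1/\nu\geq\theta_j$. If $\mu_j>A_j\mu_1$, then $v_j<0<u_j$ and it reads $1/\nu\leq\theta_j$. In both cases $\theta_j>0$. For the other classes $u_j,v_j\geq0$. Under~\eqref{S} there is therefore a $\nu>0$ for which it holds for all $j$.

The terms of the sum in \eqref{SL} are then nonnegative. If they all vanish, then $v_j+\nu u_j=0$ for each $j\geq2$ with $\lambda_j>0$. Replacing $\nu$ by $(1-\eps)\nu$, with $\eps>0$ small, turns the sum into $\eps\sum_j\lambda_jv_j>0$.
\end{proof}

\subsection*{Conventions}
Dividing all rates by $\mu_1$ does not change the invariant distributions, so \emph{we take $\mu_1=1$ in the proofs}, and $N$ is assumed large. In Sections~\ref{SecScal} and~\ref{SecInv}, up to the statement of Theorem~\ref{thrate}, the index $N$ is omitted: $m$, $K$, $p$, $\ell^*$, $\pi$, $z$ stand for $m^N$, $K^N$, $p_N$, $\ell_N^*$, $\pi_N$, $z_N$, and so on. The letters $b$ and $\delta$ denote positive constants which may change from line to line. Like the constants in $O(\cdot)$, they do not depend on $N$, on $K$ or on the state. Estimates on the walk ${\cal Q}$ are uniform in $N$ because $p_N$ stays in a compact subset of $(0,1)$. The norm $|\cdot|$ is Euclidean.

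\section{Scaling Results}\label{SecScal}
In this section we show that, under Condition~\eqref{SL}, the vector $\ell=L/N$ is concentrated around $\ell^*$ at equilibrium. We fix $\nu$ as in this condition.

\subsection*{Evolution Equations}
We add to the state a coordinate $L_0\in\{0,\ldots,N\}$. It increases by one at rate $\nu(N-L_0)$ when $m<0$, and decreases by one at rate $\nu L_0$ when $m\geq0$. It has no effect on $L$. Let $\Omega$ be the generator of the enlarged chain, and let $\P$ refer to an invariant distribution of it. The state space is finite, so $\E(\Omega F)=0$ for every function $F$. The total jump rate is $O(N)$. Define
\[
I=\ind{m<0},\quad B=\ind{m=K},\quad\xi=I-p,\quad\eta=L_0/N-p,
\]
\[
x=\ell-\ell^*,\quad y=\croc{A,x}=m/N,\quad X=(\eta,x_2,\ldots,x_J).
\]
All these variables are bounded. The transition rates give
\begin{equation}\label{drift}
\begin{cases}
\Omega\eta=\nu(\xi-\eta),\\
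\Omega x_1=-(\Lambda-\lambda_1)\xi-x_1-\Lambda B,\\
\Omega x_j=\lambda_j\xi-\mu_jx_j,\quad2\leq j\leq J.
\end{cases}
\end{equation}
We write $\Omega X=D(X,\xi)$, where $D$ is the linear map defined by the first and third lines. With $a_j=A_j(\mu_j-1)$, one obtains
\begin{equation}\label{drifty}
\Omega y=-y+g(X,\xi)-\Lambda B,\quad\text{where }g(X,\xi)=\Lambda_A\xi-\sum_{j=2}^Ja_jx_j.
\end{equation}
Note that $\sum_ja_j\rho_j=\Lambda_A-V$. We also put $\beta=(\nu,\lambda_2,\ldots,\lambda_J)/\Lambda_A$, so that $\partial_\xi D=\Lambda_A\beta$. Taking expectations in~\eqref{drift} gives Little's formulas
\begin{equation}\label{little}
\E x_j=\rho_j\E\xi,\quad2\leq j\leq J,\qquad V\E\xi=\E y+\Lambda\E B.
\end{equation}

The next lemma is a version of the drift bound of Hajek~\cite{Hajek}, with an exceptional set as in Liu et al.~\cite{Liu}. Neither the lemma nor the relations above use Condition~\eqref{SL}.

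\begin{lemma}\label{lemdrift}
Let $b\geq1$ and $N^{-1/2}\leq\sigma\leq1$. Let $Z\leq b$ be a function of the state whose jumps are at most $b/N$ in absolute value, and let ${\cal G}$ be a set of states with $\P({\cal G}^c)\leq be^{-N/b}$. If
\[
\Omega Z\leq b\sigma\text{ on }{\cal G}\quad\text{and}\quad\Omega Z\leq-\sigma/b\text{ on }{\cal G}\cap\{Z>0\},
\]
then $\E\exp(\delta\sigma NZ)=O(1)$ for some $\delta>0$. The constants depend on $Z$, ${\cal G}$ and $\sigma$ only through $b$.
\end{lemma}
When $\sigma=1$, the first drift inequality always holds after enlarging $b$.
\begin{proof}
Let $t=\delta\sigma N$ with $\delta\leq1/(2b^2)$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\[
\Omega e^{tZ}\leq te^{tZ}\left(\Omega Z+b'\delta\sigma\right),
\]
where $b'$ does not depend on $\delta$. For $\delta$ small, the right-hand side is at most $-t\sigma e^{tZ}/(2b)$ on ${\cal G}\cap\{Z>0\}$, and at most $O(t\sigma)$ on ${\cal G}\cap\{Z\leq0\}$. On ${\cal G}^c$ it is $O(te^{tZ})$, and $\E(e^{tZ};{\cal G}^c)\leq be^{-N/(2b)}=O(\sigma)$. The identity $\E(\Omega e^{tZ})=0$ thus gives $\E(e^{tZ};{\cal G},Z>0)=O(1)$, and the lemma follows.
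\end{proof}

\subsection*{A Lyapunov Function}
Condition~\eqref{SL} is used only through the following algebraic inequality, in which $X$ and $\xi$ are free variables.

\begin{lemma}\label{lemH}
Under Condition~\eqref{SL}, there are a positive definite quadratic form $H$ on $\R^J$, $\kappa\in(0,1)$ and $\delta>0$ such that, for all $X=(\eta,x_2,\ldots,x_J)\in\R^J$ and $\xi\in\R$,
\begin{equation}\label{diss}
\croc{\nabla H(X),D(X,\xi)}\leq(\xi-\kappa\eta)\,g(X,\xi)-\delta|X|^2.
\end{equation}
\end{lemma}
\begin{proof}
Sums run over $2\leq j\leq J$. Put $\zeta=\xi-\eta$, $d_j=x_j-\rho_j\eta$ and $k_j=\lambda_j(1-\nu\tau_j)$. The derivatives of $\eta$ and $d_j$ along $D$ are $\nu\zeta$ and $k_j\zeta-\mu_jd_j$, and
\begin{equation}\label{gd}
g=\Lambda_A\zeta+V\eta-\sum_ja_jd_j.
\end{equation}
For $q_j>0$, let
\[
H(X)=\frac{V}{2\nu}\eta^2+\frac12\sum_jq_jd_j^2.
\]
Then
\begin{equation}\label{form}
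\zeta g-\croc{\nabla H,D}=\Lambda_A\zeta^2+\sum_j\left(q_j\mu_jd_j^2-(a_j+q_jk_j)d_j\zeta\right).
\end{equation}
This form is positive definite in $(\zeta,d)$ if $\Lambda_A>\sum_j(a_j+q_jk_j)^2/(4q_j\mu_j)$. Now
\[
\inf_{q>0}\frac{(a_j+qk_j)^2}{4q\mu_j}=\frac{(a_jk_j)^+}{\mu_j}=\lambda_j\left(A_j-1-v_j-\nu u_j\right)^+,
\]
and \eqref{SL} says exactly that the sum of these infima is less than $\Lambda_A$. We can thus choose the $q_j$ so that \eqref{form} is at least $\delta(\zeta^2+|d|^2)$.

By~\eqref{gd}, $\eta g\geq V\eta^2/2-b(\zeta^2+|d|^2)$. Since $(\xi-\kappa\eta)g=\zeta g+(1-\kappa)\eta g$, Relation~\eqref{diss} holds when $1-\kappa$ is positive and small enough.
\end{proof}

\begin{proposition}[Concentration]\label{propconc}
Assume \eqref{SL}. For each $\eps>0$ there are positive constants $K_\eps$, $b_\eps$, $\delta_\eps$ such that, if $K\geq K_\eps$,
\[
\P(|x|>\eps)\leq b_\eps e^{-\delta_\eps N}.
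\]
\end{proposition}
\begin{proof}
Since $-p\leq\eta\leq1-p$, in every state
\begin{equation}\label{signs}
\begin{cases}
\xi-\eta\leq0\ \text{ and }\ \xi-\kappa\eta\leq-(1-\kappa)p&\text{if }y\geq0,\\
\xi-\eta\geq0\ \text{ and }\ \xi-\kappa\eta\geq(1-\kappa)(1-p)&\text{if }y<0.
\end{cases}
\end{equation}
We use the function $H(X)-(\xi-\kappa\eta)y$, modified near $y=0$. Let $1\leq n_0\leq N$ and assume $K\geq2n_0$. Until $n_0$ is chosen, constants do not depend on it. Let $\chi$ be the odd $C^1$ function whose derivative is $1$ on $[0,n_0/N]$, $0$ on $[2n_0/N,\infty)$ and affine in between. The function $\psi(y)=y-\chi(y)$ vanishes near $0$, and $y\psi(y)\geq0$. Define
\[
W=H\left(X-\chi(y)\beta\right)-(\xi-\kappa\eta)\psi(y).
\]
By~\eqref{signs} and the bound $|\chi|\leq2n_0/N$,
\begin{equation}\label{Wcomp}
\delta\left(|X|^2+|y|\right)-\frac{bn_0}{N}\leq W\leq b\left(|X|^2+|y|\right)+\frac{bn_0}{N}.
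\end{equation}

Since $\xi=\ind{y<0}-p$ and $\psi$ vanishes near $0$, $W$ is a $C^1$ function of $(X,y)$. On bounded sets its gradient is $O(1)$ and has Lipschitz constant $O(N/n_0)$. Put $t=\chi'(y)\in[0,1]$ and $g=g(X,\xi)$. Taylor's formula gives
\begin{multline*}
\Omega W=\croc{\nabla H(X-\chi(y)\beta),\,D(X,\xi)-t(\Omega y)\beta}\\
+\kappa\nu(\xi-\eta)\psi(y)-(1-t)(\xi-\kappa\eta)\Omega y+O(1/n_0).
\end{multline*}
We have $tB=0$ and $t|y|\leq2n_0/N$. By~\eqref{drifty}, the first term is therefore
\[
\croc{\nabla H(X),D(X,\xi')}+O(n_0/N),\quad\text{with }\xi'=\xi-tg/\Lambda_A.
\]
Moreover $g(X,\xi')=(1-t)g$ and $(\xi'-\xi)(1-t)g\leq0$. Lemma~\ref{lemH}, applied at $(X,\xi')$, yields
\[
\croc{\nabla H(X),D(X,\xi')}\leq(1-t)(\xi-\kappa\eta)g-\delta|X|^2.
\]
The terms containing $g$ cancel, and \eqref{signs} gives
\begin{align*}
\Omega W&\leq-\delta|X|^2+\kappa\nu(\xi-\eta)\psi(y)+(1-t)(\xi-\kappa\eta)(y+\Lambda B)+O\left(\frac1{n_0}+\frac{n_0}N\right)\\
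&\leq-\delta\left(|X|^2+|y|\right)+O\left(\frac1{n_0}+\frac{n_0}N\right).
\end{align*}
Given $\eps'>0$, by~\eqref{Wcomp} we can fix $n_0$ so that $\Omega W\leq-\delta\eps'$ on $\{W>\eps'\}$ for all large $N$. Lemma~\ref{lemdrift}, with $Z=W-\eps'$, $\sigma=1$ and no exceptional set, shows that $\P(W>2\eps')$ is exponentially small in $N$. The result follows from~\eqref{Wcomp}, since $|x|=O(|X|+|y|)$.
\end{proof}

\subsection*{Fluctuations}
We now estimate the distance to the fixed point on its natural scale.

\begin{proposition}\label{propfluc}
Assume \eqref{SL}. There are $K_0$, $\omega>0$ and $\delta>0$ such that, for $K\geq K_0$ and with $\eps_N=\max(N^{-1/2},e^{-\omega K})$,
\begin{align}
\E e^{\delta|m|}&=O(1),\label{expm}\\
|\E x|+\E|x|^2&=O(1/N+\E B),\label{mom}\\
\E e^{\delta|x|/\eps_N}&=O(1).\label{expx}
\end{align}
\end{proposition}
\begin{proof}
By~\eqref{drifty}, $\Omega y=\Lambda_A\xi-\Lambda B+O(|x|)$. Fix $\eps$ so small that, on ${\cal G}=\{|x|\leq\eps\}$,
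\begin{equation}\label{inward}
\Omega y\leq-\delta\text{ if }m\geq0,\qquad\Omega y\geq\delta\text{ if }m<0,
\end{equation}
and take $K_0=K_\eps$. Lemma~\ref{lemdrift}, with $Z=|y|-A_J/N$ and $\sigma=1$, gives~\eqref{expm}.

The vector $D(X,\xi)-g(X,\xi)\beta$ does not depend on $\xi$, so it equals $MX$ for a matrix $M$. Choosing $\xi$ in~\eqref{diss} so that $g(X,\xi)=0$ shows that $\croc{\nabla H(X),MX}\leq-\delta|X|^2$ for all $X$. The variable $\bar X=X-y\beta$ satisfies
\[
\Omega\bar X=MX+(y+\Lambda B)\beta=M\bar X+O(|y|+B),
\]
hence
\begin{equation}\label{Hbar}
\Omega H(\bar X)\leq-\delta H(\bar X)+b\sqrt{H(\bar X)}\,(|y|+B)+b/N.
\end{equation}
By~\eqref{expm}, $\E y^2=O(N^{-2})$. Taking expectations in~\eqref{Hbar} and using the Cauchy--Schwarz inequality, we get $\E H(\bar X)=O(1/N+\E B)$. Since $|x|=O(|\bar X|+|y|)$, this bounds $\E|x|^2$. The bound on $\E x$ in~\eqref{mom} follows from~\eqref{little} and $\E|y|=O(1/N)$.

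The function $Z_0=(H(\bar X)+1/N)^{1/2}$ has jumps of size $O(1/N)$. By concavity of the square root and~\eqref{Hbar},
\[
\Omega Z_0\leq\frac{\Omega H(\bar X)}{2Z_0}\leq-\delta Z_0+b\left(|y|+B+N^{-1/2}\right).
\]
We also have $N^{-1}\Omega e^{\omega m}=e^{\omega m}(\omega\,\Omega y+O(\omega^2))$ for $0<\omega\leq1$. For a small fixed $\omega$, Relation~\eqref{inward} gives, on ${\cal G}$,
\[
\Omega(y^2)\leq-\delta|y|+b/N,\qquad\Omega\left(N^{-1}e^{\omega(m-K)}\right)\leq-\delta B+be^{-\omega K}.
\]
If $b'$ is large enough, $Z=Z_0+b'(y^2+N^{-1}e^{\omega(m-K)})$ therefore satisfies $\Omega Z\leq-\delta Z+b\eps_N$ on ${\cal G}$. Lemma~\ref{lemdrift} applies to $Z-b''\eps_N$ with $\sigma=\eps_N$, for a large constant $b''$. As $N\eps_N\geq1/\eps_N$, Jensen's inequality gives $\E e^{\delta Z/\eps_N}=O(1)$. Relation~\eqref{expx} follows from this and~\eqref{expm}, because $|x|/\eps_N=O(Z/\eps_N+|m|)$.
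\end{proof}

\section{Invariant Distribution}\label{SecInv}
Condition~\eqref{SL} is assumed in this section. For $f:\Z\to\R$, write $\nabla_jf(n)=f(n-A_j)-f(n)$. The two generators are related by
\begin{equation}\label{compare}
\frac1N\Omega f(m)={\cal Q}f(m)+\sum_{j=1}^J\mu_jx_j\nabla_jf(m)-\Lambda B\left(f(K+1)-f(K)\right).
\end{equation}

\subsection{Poisson Equation}
\begin{lemma}\label{lempoisson}
For $h:\Z\to[-1,1]$, the equation ${\cal Q}f=h-\pi(h)$ has a solution with $f(0)=0$ and $\sup_n|f(n+1)-f(n)|=O(1)$, uniformly in $h$.
\end{lemma}
\begin{proof}
Let $(Y(t))$ be the walk with generator ${\cal Q}$ and $T_0$ its hitting time of $0$. Because of its drift, the walk started at $n$ enters $[-A_J,A_J]$ in mean time $O(|n|)$. From this interval it hits $0$ within one unit of time with a probability bounded below. Hence $\E_nT_0=O(|n|)$, and the usual solution
\[
f(n)=-\E_n\int_0^{T_0}\left(h(Y(t))-\pi(h)\right)\diff t
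\]
is $O(|n|)$.

Let $\Theta$ be the shift, $\Theta f(n)=f(n+1)$, and $d=\Theta f-f$. If $r_k$ is the rate of the jumps of size $k$ from a point of $\N$, then ${\cal Q}f=P(\Theta)d$ on $\N$, where $P$ is the Laurent polynomial
\[
P(s)=\sum_kr_k\frac{s^k-1}{s-1}.
\]
It has no zero on the unit circle. Indeed $P(1)$ is the drift, and for $|s|=1$, $s\neq1$, the real part of $\sum_kr_k(s^k-1)$ is negative since $r_{-1}>0$. The Laurent coefficients of $1/P$ around the circle thus decay geometrically.

The sequence $P(\Theta)(d\mathbf 1_{\N})$ equals $h-\pi(h)$ for $n\geq A_J$, vanishes for $n<-A_J$, and is $O(1)$ in between. Since $d$ grows at most linearly, we may apply $(1/P)(\Theta)$ to it and conclude that $d\mathbf 1_{\N}$ is $O(1)$. The same argument, with the jump rates of the negative half-line, bounds $d$ there.
\end{proof}

\begin{proposition}\label{propstein}
For $K\geq K_0$, one has $\tv{{\cal L}(m)-\pi}=O(1/N+\E B)$.
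\end{proposition}
\begin{proof}
Let $h$ and $f$ be as in Lemma~\ref{lempoisson}. Relation~\eqref{compare} gives
\begin{equation}\label{stein}
\E h(m)-\pi(h)=-\sum_{j=1}^J\mu_j\E\left(x_j\nabla_jf(m)\right)+O(\E B).
\end{equation}
The jumps of $x_j$ have size $1/N$, so $\Omega(x_jf(m))=x_j\Omega f(m)+O(1+|m|)$. By~\eqref{compare} again,
\[
\frac1N\Omega\left(x_jf(m)\right)=x_j\left(h(m)-\pi(h)\right)+O\left(|x|^2+B+\frac{1+|m|}N\right).
\]
Taking expectations and using \eqref{expm} and~\eqref{mom}, we obtain $\E(x_jh(m))=O(1/N+\E B)$, uniformly over all $h$ with $|h|\leq1$. This estimate applies to the uniformly bounded functions $\nabla_jf$ in~\eqref{stein}, which concludes the proof.
\end{proof}

\subsection{Rejection Probability}
It remains to estimate $\E B=\P(m=K)$.

\begin{proposition}\label{proploss}
There are $K_1\geq K_0$ and $\delta_1>0$ such that, for $K_1\leq K\leq\delta_1\sqrt N$,
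\[
z^K\E B=\Gamma\,\E\left(z^m\ind{m<0}\right)+O(K\eps_N).
\]
\end{proposition}
\begin{proof}
By \eqref{Qz} and~\eqref{compare} with $f(n)=z^n$, it is enough to show that
\begin{equation}\label{tilt}
\E\left(|x|z^m\right)=O(K\eps_N).
\end{equation}
Let $\delta_0\leq1$ be a constant for which \eqref{expx} holds, and $t=\delta_0/(2\eps_N)\leq\sqrt N/2$. For a constant $b_1\geq1$ to be chosen, define
\[
r=b_1\left(|x|+1/K\right),\qquad F=\exp\left(\alpha m^++(K-m^+)r+t|x|\right).
\]
Given $b_1$, we take $K_1$ large and $\delta_1\leq1$ small, so that $b_1K\leq t$, $b_1/K\leq\alpha/4$, and $\P(r>\alpha/2)$ is exponentially small in $N$. The last property is provided by Proposition~\ref{propconc}.

Suppose that $m\geq A_J$ and $r\leq\alpha/2$. A jump of $m$ of size $k$ changes $\log F$ by
\[
(\alpha-r)k+(K-m-k)\Delta r+t\Delta|x|,
\]
where $\Delta$ denotes the increment. The last two terms are together at most $(b_1K+t)/N\leq N^{-1/2}\leq1/K$ in absolute value. Therefore
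\[
\frac{\Omega F}{NF}\leq\phi(\alpha-r)+b_2\left(|x|+1/K\right),
\]
with $b_2$ independent of $b_1$. This also holds at $m=K$, since the term of $\phi(\alpha-r)$ corresponding to the suppressed arrivals is positive. By convexity, $\phi(\alpha-r)\leq2r\phi(\alpha/2)/\alpha\leq-2\delta_2r$ for a constant $\delta_2>0$. With $b_1=\max(1,b_2/\delta_2)$ we obtain
\[
N^{-1}\Omega F\leq-\delta_2rF\quad\text{on }\{m\geq A_J,\ r\leq\alpha/2\}.
\]

If $m<A_J$, the values of $F$ before and after a jump are $O(e^{2t|x|})$, because $Kr\leq t|x|+b_1$. By~\eqref{expx}, these states contribute $O(1)$ to $\E(N^{-1}\Omega F)$. Finally $F\leq e^{b\sqrt N}$ everywhere, so the event $\{r>\alpha/2\}$ contributes $O(1)$ to $\E(N^{-1}\Omega F)$ and to $\E(rF)$. From $\E(\Omega F)=0$ we deduce
\[
\E(rF;\,m\geq A_J)=O(1).
\]
On $\{m\geq A_J\}$ one has $rF\geq K^{-1}z^mt|x|$, so this set contributes $O(K/t)=O(K\eps_N)$ to~\eqref{tilt}. Its complement contributes $O(\E|x|)=O(\eps_N)$.
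\end{proof}

\subsection{Rate of Convergence}
We can now state the main result of this section. The index $N$ is restored and $\mu_1$ is arbitrary.

\begin{theorem}\label{thrate}
Assume \eqref{R} and \eqref{SL}, the latter being implied by \eqref{S}. There are constants $b,\delta>0$ such that, for all large $N$,
\begin{equation}\label{rate}
\delta z_N^{-K^N}\leq\tv{{\cal L}(m^N)-\pi_N}\leq b\left(\frac1N+z_N^{-K^N}\right),
\end{equation}
and $\tv{\pi_N-\pi}\leq b|C_0^N/N-c_0|$. In particular, $m^N$ converges in distribution to $\pi$ if and only if $K^N\to\infty$. If $K^N\to\infty$ and $K^N=o(\sqrt N)$, then
\begin{equation}\label{loss}
\P\left(m^N=K^N\right)\sim\gamma\,z_N^{-K^N}.
\end{equation}
\end{theorem}
\begin{proof}
Write $K=K^N$. We first note that
\begin{equation}\label{EB}
\E B=O\left(z_N^{-K}+N^{-2}\right).
\end{equation}
This is trivial for $K<K_1$. It follows from Proposition~\ref{proploss} for $K_1\leq K\leq\delta_1\sqrt N$, and from~\eqref{expm} for larger $K$. Proposition~\ref{propstein} then gives the upper bound in~\eqref{rate}, which is trivial for $K<K_0$.

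For the lower bound, take $f(n)=z_N^{\min(n,K+1)}$. The function ${\cal Q}_Nf$ is given by~\eqref{Qz} for $n\leq K$, and is $O(z_N^K)$ for $n>K$. Since $\pi_N({\cal Q}_Nf)=0$, we get $\pi_N((K,\infty))\geq\delta\gamma_Nz_N^{-K}$. The constants $\gamma_N$ are bounded below, because the laws $\pi_N$ are tight and give mass $p_N$ to the negative integers. The bound follows, as $m^N\leq K$.

If $|h|\leq1$ and $f$ is the solution of ${\cal Q}_Nf=h-\pi_N(h)$ given by Lemma~\ref{lempoisson}, then
\[
\pi(h)-\pi_N(h)=\pi\left(({\cal Q}_N-{\cal Q})f\right)=O\left(|\ell_N^*-\ell^*|\right)=O\left(|C_0^N/N-c_0|\right).
\]
Convergence in distribution on $\Z$ is convergence in total variation, and $z_N\to z>1$, so the criterion for convergence follows from~\eqref{rate}. Finally, if $K\to\infty$ and $K=o(\sqrt N)$, then $K\eps_N\to0$ and Proposition~\ref{proploss} gives~\eqref{loss}.
\end{proof}

\begin{corollary}\label{corol}
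Assume \eqref{R}, \eqref{SL} and $K^N\to\infty$. The probability that a request of class $j\geq2$ obtains its bit rate is
\[
\P\left(m^N<0\right)=p_N+\frac{\E Y+o(1)}{NV}+\frac{\Lambda}{\mu_1V}\P\left(m^N=K^N\right).
\]
If $\E Y\neq0$, then $\tv{{\cal L}(m^N)-\pi_N}$ is of exact order $1/N+z_N^{-K^N}$. This is the case in particular when $c_0$ is close enough to $\Lambda/\mu_1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thrate} and~\eqref{expm}, $\E m^N\to\E Y$, so the expansion is a consequence of~\eqref{little}. The total variation distance is at least $|\P(m^N<0)-p_N|$. If $\E Y\neq0$, the expansion, Relation~\eqref{EB} and the lower bound in~\eqref{rate} give
\[
1/N=O\left(\tv{{\cal L}(m^N)-\pi_N}+N^{-2}\right),
\]
which proves the second assertion.

The identity $\pi({\cal Q}f)=0$ for the convex functions $(n^+)^2$ and $(n^-)^2$ gives
\[
2\Lambda_Ap\,\E Y^+\geq\Lambda(1-p),\qquad2\Lambda_A(1-p)\,\E Y^-\leq2\Lambda A_J^2,
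\]
since the total jump rate of ${\cal Q}$ is $2\Lambda$. Hence $\E Y>0$ when $p$ is small.
\end{proof}

\section{Instability}\label{SecUnst}
We now prove that Condition~\eqref{S} cannot be weakened. Until Theorem~\ref{thiff}, we assume that it fails: $\mu_1=1$, and there are classes $i$ and $k$ with $\mu_i<1$, $\mu_k>A_k$ and $\theta_i>\theta_k$. We keep the variables $\ell$, $x$, $y$, $I$, $B$ of Section~\ref{SecScal}, and distinguish $p_N$ from its limit $p$.

\subsection{Two Unstable Directions}
Put $\Lambda_1=\lambda_1-\Lambda$ and $\Lambda_j=\lambda_jA_j$ for $j\geq2$, and define
\[
G(s)=(s+1)\sum_{j=1}^J\frac{\Lambda_j}{s+\mu_j}=V+\sum_{j=2}^J\frac{\lambda_ju_js}{1+\tau_js}.
\]
\begin{lemma}\label{lemzeros}
There are $\lambda^0\in\R_+^J$, supported by $\{i,k\}$, and a compact neighborhood ${\cal U}$ of $\lambda^0$ in $\R_+^J$ on which $\lambda_i>0$, $0<V<\Lambda_A$, and $G$ has two zeros $0<s_1<s_2$ depending continuously on $\lambda$.
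\end{lemma}
\begin{proof}
Take $\lambda_i=(1+\eps)/v_i$, $\lambda_k=-1/v_k$ and $\lambda_j=0$ otherwise. Then $G(0)=V=\eps$ and $G(+\infty)=\Lambda_A>0$. For $\eps=0$ one has $G'(0)=\theta_k-\theta_i<0$, so $G$ is negative at some positive point. This remains true for small $\eps>0$, and then $0<V<\Lambda_A$ and $G$ has two positive zeros. They are simple since the numerator of $G$ has degree two. The implicit function theorem provides ${\cal U}$.
\end{proof}

For $\lambda\in{\cal U}$, define $w=(w_1,w_2)$ by
\[
w_n=\sum_{j=1}^J\frac{A_jx_j}{s_n+\mu_j},\quad n=1,2.
\]
Since $G(s_n)=0$, the terms in $\xi$ of Equations~\eqref{drift} cancel and
\begin{equation}\label{driftw}
\Omega w_n=s_nw_n-y-\frac{\Lambda B}{s_n+1}.
\end{equation}
We also use $T=\sum_{j\geq2}a_j\ell_j$ and $\bar T=\sum_{j\geq2}a_j\rho_j=\Lambda_A-V>0$. From \eqref{drift} and~\eqref{drifty},
\begin{equation}\label{driftT}
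\begin{cases}
\Omega y=-y+V(I-p_N)+\bar TI-T-\Lambda B,\\
\displaystyle\Omega T=\bar TI-T+\sum_{j=2}^JA_j(\mu_j-1)^2(\rho_jI-\ell_j).
\end{cases}
\end{equation}

Linear instability alone would not prevent the equilibrium from concentrating at $\ell^*$, since trajectories could come back there after an excursion away from the threshold. The next proposition excludes this.

\begin{proposition}\label{proprepel}
Fix $p\in(0,1)$. There are $\eps>0$ and a neighborhood ${\cal U}'\subset{\cal U}$ of $\lambda^0$ in $\R_+^J$ such that, for $\lambda\in{\cal U}'$, $c_0=\Lambda+pV$ and any $c>c_0$,
\[
\lim_{N\to\infty}\P\left(|w|\leq\eps/2,\ |y|\leq\eps/2\right)=0.
\]
\end{proposition}
\begin{proof}
Choose $\eps_1>0$ such that $4\eps_1\leq\min(p,1-p)\bar T$ on ${\cal U}$. For $0<\eps\leq\eps_1/2$, let ${\cal U}'$ be the set of $\lambda\in{\cal U}$ with $\rho_j\leq\eps$ for all $j\notin\{1,i,k\}$, and let
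\[
{\cal G}=\{\ell_j\leq\rho_j+\eps,\ 2\leq j\leq J\},\qquad{\cal E}=\{|w|\leq2\eps,\ |y|\leq2\eps\}.
\]
A nontrivial linear combination of the functions $1$, $1/(s_1+\mu)$, $1/(s_2+\mu)$ of $\mu$ has at most two zeros, and $\mu_i<\mu_1<\mu_k$. The linear map
\[
x\mapsto\left(y,w_1,w_2,(x_j)_{j\notin\{1,i,k\}}\right)
\]
is therefore invertible, and its inverse is bounded uniformly on ${\cal U}$. Hence $|x|\leq b\eps$ on ${\cal E}\cap{\cal G}$ for $\lambda\in{\cal U}'$. Since $T-p_N\bar T=\sum_ja_jx_j$, we can fix $\eps$, independently of $\lambda$ and $c$, so that
\begin{equation}\label{choice}
|T-p_N\bar T|\leq\eps_1\text{ on }{\cal E}\cap{\cal G},\qquad\eps\sum_{j=2}^JA_j(\mu_j-1)^2\leq\eps_1/2.
\end{equation}
From now on, constants may depend on $\lambda$ and $c$.

\emph{Step 1: $m$ is small on ${\cal E}$.} Lemma~\ref{lemdrift}, with $Z=\ell_j-\rho_j-\eps/2$, shows that $\P({\cal G}^c)$ is exponentially small. Let
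\[
Z_+=\min(y,\,T-\eps_1),\qquad Z_-=\min(-y,\,\bar T-T-\eps_1).
\]
If $Z_+>0$, then $I=0$, and \eqref{driftT} gives $\Omega y\leq-\eps_1$ and $\Omega T\leq-\eps_1$. If $Z_->0$, then $I=1$ and $B=0$, so $\Omega y\geq\eps_1$ and, on ${\cal G}$, $\Omega T\geq\eps_1/2$. Since $\Omega\min(F_1,F_2)\leq\max(\Omega F_1,\Omega F_2)$ for any two functions, Lemma~\ref{lemdrift} gives $\E e^{\delta NZ_\pm}=O(1)$.

By~\eqref{choice}, for $N$ large, $\max(Z_+,Z_-)\geq\min(|y|,\eps_1)=|y|$ on ${\cal E}\cap{\cal G}$. As $|m|=O(N)$, we obtain, after decreasing $\delta$ to account for ${\cal G}^c$,
\begin{equation}\label{local}
\E\left(e^{\delta|m|};{\cal E}\right)=O(1).
\end{equation}

\emph{Step 2: the noise drives $w$ away from $0$.} Let
\[
U=(\eps^2-|w|^2)^+,\qquad F=U^3\ind{|y|\leq\eps},\qquad{\cal E}'={\cal E}\cap\{|y|\leq\eps/2,\ B=0\}.
\]
For $N$ large, $\Omega F=0$ outside ${\cal E}$ and $\Omega F=\Omega(U^3)$ on ${\cal E}'$. Since $c>c_0$, Relation~\eqref{local} shows that $\P({\cal E}\setminus{\cal E}')$ is exponentially small.

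On ${\cal E}'$, jobs are admitted at rate $\Lambda N$ and each of them changes $w_1$ by at least $\delta/N$. With~\eqref{driftw}, this gives
\[
\Omega(|w|^2)\geq2\sum_{n=1}^2w_n(s_nw_n-y)+\frac\delta N\geq s_1|w|^2+\frac\delta N-by^2.
\]
The jumps of $|w|^2$ are $O(|w|/N+N^{-2})$. By Taylor's formula, on ${\cal E}'$,
\begin{align*}
\Omega(U^3)&\leq-3U^2\,\Omega(|w|^2)+b\left(U+\frac1N\right)\left(\frac{|w|^2}N+\frac1{N^3}\right)\\
&\leq-\frac\delta NU^2+b\left(y^2+\frac1{N^2}\right),
\end{align*}
where we used $bU/N\leq3s_1U^2+O(N^{-2})$. The identity $\E(\Omega F)=0$ and~\eqref{local} now give $\E(U^2;{\cal E}')=O(1/N)$. The proposition follows, since $U\geq3\eps^2/4$ when $|w|\leq\eps/2$.
\end{proof}

\subsection{Persistence of Rejections}
In the opposite direction, a system with a low threshold, a small reserve and no rejections has to keep $(w,y)$ close to $0$.

\begin{proposition}\label{propnoloss}
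There is $d\in(0,\min_{\cal U}V)$ with the following property. Let $\lambda\in{\cal U}$ and $\Lambda<c_0<c\leq\Lambda+d$. If $\E B\to0$ along a subsequence, then every limit in distribution of $(w,y)$ along this subsequence satisfies, almost surely,
\[
0\leq y\leq c-c_0,\qquad0\leq w_n\leq(c-c_0)/s_n,\quad n=1,2.
\]
\end{proposition}
\begin{proof}
Consider the stationary processes indexed by $t\in\R$. The drifts~\eqref{drift} are bounded, and the associated martingales have variance $O(1/N)$ on bounded intervals. Along a further subsequence, $(x(t),\int_0^tI(u)\diff u)$ therefore converges in distribution, locally uniformly, to a Lipschitz process $(x(t),\int_0^t\iota(u)\diff u)$ with $0\leq\iota\leq1$. The integrals of $B$ vanish in the limit. We use the same letters for the limiting variables and argue on a fixed path. The function $x$ is bounded on $\R$, $y\leq c-c_0$, $\iota=1$ almost everywhere on $\{y<0\}$, and
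\[
A_j\dot x_j=\Lambda_j(\iota-p)-\mu_jA_jx_j,\qquad\dot w_n=s_nw_n-y.
\]
By boundedness,
\begin{equation}\label{repr}
\begin{aligned}
A_jx_j(t)&=\Lambda_j\int_0^\infty e^{-\mu_ju}\left(\iota(t-u)-p\right)\diff u,\\
w_n(t)&=\int_0^\infty e^{-s_nu}y(t+u)\diff u.
\end{aligned}
\end{equation}
Computing $(w_1-w_2)/(s_2-s_1)$ from each of these formulas, we find
\begin{equation}\label{hineq}
\int_0^\infty h(u)\left(\iota(t-u)-p\right)\diff u\leq\frac{c-c_0}{s_1s_2},
\quad h(u)=\sum_{j=1}^J\frac{\Lambda_je^{-\mu_ju}}{(s_1+\mu_j)(s_2+\mu_j)}.
\end{equation}

The relations $G(s_1)=G(s_2)=0$ read $s_2h(0)=h'(0)=s_1h(0)$, so $h(0)=h'(0)=0$. The function $e^uh(u)$ is strictly convex, since its only negative term is constant and $\Lambda_i>0$. Hence $h>0$ on $(0,\infty)$, and $h$ is bounded below on $[1,2]$ uniformly in $\lambda\in{\cal U}$. Both $pV$ and $c-c_0$ are at most $d$. Relation~\eqref{hineq} thus shows that the integral of $\iota$ over any interval of length one is at most $bd$, with $b$ depending only on ${\cal U}$, $A$ and $\mu$. It follows that
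\[
\ell_j(t)=\lambda_j\int_0^\infty e^{-\mu_ju}\iota(t-u)\diff u\leq bd,\quad2\leq j\leq J.
\]
If $d$ is small enough, then $T(t)\leq\bar T$ for all $t$. By~\eqref{driftT}, $\dot y\geq V(1-p)>0$ almost everywhere on $\{y<0\}$. If $y$ took a negative value, it would be unbounded in the past. Thus $0\leq y\leq c-c_0$, and \eqref{repr} gives the bounds on $w_n$.
\end{proof}

The two propositions lead to the announced characterization.

\begin{theorem}\label{thiff}
For given bit rates $A$ and service rates $\mu$, the following properties are equivalent.
\begin{enumerate}
\item[(i)] Condition~\eqref{S} holds.
\item[(ii)] For all $\lambda\in(0,\infty)^J$, $c_0$ and $c$ satisfying~\eqref{regime}, $m^N$ converges in distribution to $\pi$.
\item[(iii)] For all these parameters, the rejection probability converges to $0$.
\end{enumerate}
If \eqref{S} fails, there are $\lambda\in(0,\infty)^J$, $c_0$ and $c$ satisfying~\eqref{regime} such that
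\[
\liminf_{N\to\infty}\P\left(m^N=K^N\right)>0.
\]
\end{theorem}
\begin{proof}
Under~\eqref{regime}, $K^N\to\infty$. Hence (i) implies (ii), by Lemma~\ref{lemS} and Theorem~\ref{thrate}, and (ii) implies (iii). It remains to prove the last assertion.

Let $d$ be given by Proposition~\ref{propnoloss}, and choose $p\in(0,1)$ such that $pV\leq d/2$ on ${\cal U}$. Let $\eps$ and ${\cal U}'$ be given by Proposition~\ref{proprepel}. Take $\lambda\in{\cal U}'$ with positive coordinates, $c_0=\Lambda+pV$, and $c$ such that
\[
0<c-c_0<\min\left(d/2,\ \eps/2,\ s_1\eps/4\right).
\]
Relation~\eqref{regime} holds since $d<V$. If $\E B$ converged to $0$ along a subsequence, Proposition~\ref{propnoloss} and the portmanteau theorem would give $\P(|w|<\eps/2,\,|y|<\eps/2)\to1$ along it. This contradicts Proposition~\ref{proprepel}.
\end{proof}

\section{Applications}\label{App}
\subsection*{Which Traffic Can Be Downgraded}
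Condition~\eqref{S} can fail only if two kinds of classes are both present: one whose jobs are shortened by downgrading, and one whose mean volume $A_k/\mu_k$ is increased by it. No class is of both kinds. Under~\eqref{R}, Theorem~\ref{thrate} therefore applies to two classes with arbitrary service rates. It also applies, for any $J$, when $\mu_j\leq A_j\mu_1$ for all $j$. This covers any mixture of transfers with a common mean volume, for which $\mu_j=A_j\mu_1$, and of viewers who stay longer when the quality is better.

As an example with both kinds, take $A=(1,2,3)$ and $\mu=(1,1/2,\mu_3)$. Then $\theta_2=4/3$ and, for $\mu_3>3$, $\theta_3=3(\mu_3-1)/(\mu_3(\mu_3-3))$. By Theorem~\ref{thiff}, rejections vanish throughout the regime~\eqref{regime} if and only if
\[
\mu_3\leq\frac{21+\sqrt{297}}8\approx4.78.
\]

\subsection*{Choice of the Reserve}
Let $C^N=\lfloor cN\rfloor$ with $\Lambda/\mu_1<c<\croc{A,\rho}$, and assume \eqref{SL}. A threshold $c_0<c$ leaves about $(c-c_0)N$ units of capacity idle. A logarithmic reserve is in fact sufficient. Compute $p$ and $z$ at $c_0=c$, fix $a\geq1$, and take
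\[
K^N=\left\lceil a\log N/\log z\right\rceil.
\]
Since $\alpha$ is a simple zero of $\phi$, one has $z_N-z=O(\log N/N)$. By~\eqref{loss}, the rejection probability is then of exact order $N^{-a}$. The mean idle capacity is $K^N-\E Y+o(1)$, and Corollary~\ref{corol} gives
\[
\P\left(m^N<0\right)=p-\frac{a\log N}{NV\log z}+O\left(\frac1N\right).
\]

In the video example of Fricker et al.~\cite[Section~5]{FGRT}, $A=(1,2)$, $\mu=(1,1)$ and $\lambda_1=0$. The equation for $z$ reduces to $z^2-z-p=0$, so
\[
z=\frac{1+\sqrt{1+4p}}2,\qquad p=\frac{c_0}{\lambda_2}-1.
\]
These authors choose the threshold by using the tail $\pi_N((K,\infty))$ as an approximation of the rejection probability. By their Proposition~6, this tail is proportional to $z_N^{-K}$. Relation~\eqref{loss} shows that the approximation has the correct order when $K\to\infty$ and $K=o(\sqrt N)$, and it provides the exact prefactor $\gamma$.

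\end{document}
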